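# Optimal Off-Policy Evaluation from Adaptively Chosen Logging Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation (OPE) when each of several logging policies is chosen, by an unknown rule, from the data of its predecessors. For loggers fixed in advance, Kallus, Saito and Uehara showed that the optimal variance is determined by the mixture of the loggers, and they left the adaptive case open. The expected mixture has since been shown to give a lower bound, which is attained for designs that stabilize. We find the optimal variance without assuming stability: the mixture must be replaced by a *nested harmonic mixture*, defined by a backward recursion. The resulting value is the exact finite-sample minimax variance among all unbiased estimators, for any number of loggers. When adaptation is spread over many contexts, it is also the sharp local asymptotic minimax risk among all estimators. It can exceed the known bound by an arbitrarily large factor. We give explicit estimators that attain it.

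## 1 Introduction

Off-policy evaluation estimates the value of a decision policy from data logged under other policies. Deployed systems are revised repeatedly, so their logs usually come from several policies. Kallus, Saito and Uehara (2020) solved the problem of combining such logs when the policies are fixed in advance. The best choice is a doubly robust estimator that divides by the mixture of the loggers.

Usually, however, each logger is trained on the logs before it. The mixture is then random and depends on the rewards it is used to weight, so dividing by it introduces bias. Kallus et al. list optimality under such data collection as an open direction. Existing sharp results assume that the design is asymptotically deterministic, in which case the answer for fixed loggers survives. Bandit algorithms need not behave this way when actions are nearly tied.

This paper determines what replaces the mixture in general. We first find the minimum variance in the adaptive version of the estimator class of Kallus et al., recovering their main theorem when the loggers are fixed (Section 3.1). Estimating the nuisances preserves exact unbiasedness, at a cost in variance that does not grow with the number of loggers (Section 3.2). Our two main results then remove the restriction to this class. The same value is the exact minimax variance among all unbiased estimators (Section 3.3). Under a decorrelation condition, biased estimators cannot improve on it asymptotically either (Section 3.4). We next give a setting in which the optimal weights can be learned from a single run (Section 4). Finally, we show that the new bound agrees with the known one for stable designs and can otherwise be arbitrarily larger (Section 5). All proofs are in the appendix.

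## 2 Background

### 2.1 Problem Setup

Contexts $s\in\mathcal S$ and actions $a\in\mathcal A$ lie in standard Borel spaces, and rewards lie in $[0,1]$. Policies are densities with respect to a fixed $\sigma$-finite measure on $\mathcal A$, which is counting measure if $\mathcal A$ is finite. We write $x=(s,a)$ and $\pi(x)=\pi(a\mid s)$.

An *environment* $P=(p_S,p_{R\mid S,A})$ has conditional reward mean $q(x)$ and variance $\sigma^2(x)$. Let $dx$ be the product of $p_S$ and the measure on $\mathcal A$. For the evaluation policy $\pi^e$, put $d\nu=\pi^e\,dx$ and $\mathcal X=\{x:\pi^e(x)>0\}$. Let $g(s,\pi^e)$ be the average of $g(s,\cdot)$ under $\pi^e(\cdot\mid s)$, and let $v(s)=q(s,\pi^e)$. The target is
$$J=J(P)=\int q\,d\nu .$$

The data arrive in $K$ batches of fixed sizes $n_k$, with $n=\sum_k n_k$ and $\rho_k=n_k/n$. The case $K=n$ is allowed. Before batch $k$, a *label* $\xi_k$ is drawn from a standard Borel space. It determines the logger $\pi_k$, with $\pi_k(x)$ jointly measurable in $(\xi_k,x)$. Given the past and $\xi_k$, the batch $\mathcal D_k$ consists of $n_k$ independent draws
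$$(S_{ki},A_{ki},R_{ki})\sim p_S(s)\,\pi_k(a\mid s)\,p_{R\mid S,A}(r\mid s,a),\qquad X_{ki}=(S_{ki},A_{ki}).$$
A label may be just the parameter of the policy, or it may also record the state of the learning algorithm.

A *rule* is a sequence of Markov kernels that draw $\xi_k$ given $(\xi_{<k},\mathcal D_{<k})$. An *instance* is an environment together with a rule. An estimator is any measurable function of the labels and the batches. It therefore sees which policies were used, but not how they were chosen.

Each instance induces a *label law* $\mu$, the distribution of $(\xi_1,\dots,\xi_K)$. Fix versions $\mu_k(\cdot\mid\xi_{<k})$ of its conditional distributions. For a function $\psi$ of $\xi_{\le k}$, let $\mu_k\psi$ denote its integral over $\xi_k$. Many rules produce the same label law. One of them is the *oblivious rule*, which draws $\xi_k$ from $\mu_k$ and ignores the batches.

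### 2.2 Previous Work and the Adaptive Logger Gap

Let $\pi_*=\sum_k\rho_k\pi_k$. For a nonnegative function $\pi$, define
$$V(\pi)=\int\frac{\pi^e}{\pi}\,\sigma^2\,d\nu+\operatorname{var}_{p_S}[v].$$
For fixed loggers, Kallus et al. (2020, Theorems 1 and 4) proved that $V(\pi_*)/n$ is the least variance in a class of weighted estimators, and that $V(\pi_*)$ is the efficiency bound. Huh and Seo (2026) study optimal weights for multi-logger importance sampling.

For adaptive loggers, Li and Simchi-Levi (2026, Theorem 1) prove the lower bound $V(\mathbb E\pi_*)/n$ for locally unbiased estimators; see also Armstrong (2022) and Li, Simchi-Levi and Zhao (2024). Efficient estimators are available under various forms of design stability (Li and Owen, 2023; Zhang and van der Laan, 2025; Shen et al., 2026; Biswas and Zhu, 2026). Without stability, one can still divide each observation by its own propensity, which gives variance $\sum_k\rho_k\mathbb E V(\pi_k)/n$ when $q$ is known. This leaves the gap
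$$V(\mathbb E\pi_*)\ \le\ \text{optimal constant}\ \le\ \sum_k\rho_k\,\mathbb E V(\pi_k).\tag{1}$$

Adaptivity is known to increase estimation error in linear models (Khamaru et al., 2021; Lin et al., 2023). Chandak et al. (2026, Appendix C) exhibit adaptive and oblivious designs with the same law and very different errors. Lee and Ma (2024) give non-asymptotic local minimax bounds for OPE. These results do not identify the constant in (1).

Two ingredients of our estimator come from earlier work. Assigning weights sequentially from a fixed budget appears in Hadad et al. (2021). Hu et al. (2026) obtain exact unbiasedness from predictable weights that sum to one in each stratum, and divide the remaining weight by a forecast of the remaining sample size. Also, the scalar control problem in Lemma 1 is a discrete optimal liquidation problem, where backward recursions and martingale optimality conditions are standard (Ankirchner, Jeanblanc and Kruse, 2014). Our main contribution is to prove that the value of this control problem is the statistical limit for arbitrary estimators.

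## 3 Optimality

Given $\mu$, define the following functions of $x$ and the labels, for $k=K,\dots,1$:
$$B_K=0,\qquad N_k=\rho_k\pi_k+B_k,\qquad B_{k-1}=\frac1{\mu_k(1/N_k)}.\tag{2}$$
Here $1/0=\infty$ and $1/\infty=0$. The quantity $B_k$ depends on $\xi_{\le k}$ and measures the coverage of $x$ that later loggers can be relied on to supply. The *nested harmonic mixture* and its variance are
$$\pi_\dagger:=B_0,\qquad V^\dagger:=V(\pi_\dagger).$$
For example, with two loggers and a fixed first label,
$$\pi_\dagger=\rho_1\pi_1+\frac{\rho_2}{\mathbb E[1/\pi_2]}.$$

The associated weights are computed forward in time:
$$u_1=1,\qquad h_k^\dagger=\frac{u_k}{\rho_k\pi_k+B_k},\qquad u_{k+1}=u_k-\rho_k\pi_kh^\dagger_k,\tag{3}$$
with $h_k^\dagger=0$ if the denominator vanishes. Both $\pi_\dagger$ and $h^\dagger$ depend on the instance only through $\mu$.

**Assumption 1 (Adaptive Weak Overlap).** $\pi_\dagger(x)>0$ for all $x\in\mathcal X$.

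### 3.1 A Class of Predictably Weighted Estimators

Let
$$\Gamma(h,g)=\frac1n\sum_{k,i}\Big[h_k(X_{ki})\,\pi^e(X_{ki})\{R_{ki}-g(X_{ki})\}+g(S_{ki},\pi^e)\Big].$$
Here $g$ is bounded, $h_k$ is a measurable function of $(\xi_{\le k},x)$ with $\mathbb E\int\pi_k|h_k|\,d\nu<\infty$, and
$$\sum_k\rho_k\pi_k(x)h_k(x)=1\quad\text{almost surely, for each }x\in\mathcal X.\tag{4}$$
Weights that depend on all past data are covered by letting the labels record that data.

**Theorem 1.** *Under Assumption 1, in any instance with label law $\mu$, all estimators $\Gamma(h,g)$ are unbiased. Their least variance is $V^\dagger/n$, and $\Gamma(h^\dagger,q)$ attains it.*

For fixed loggers, (2) gives $\pi_\dagger=\pi_*$, and $h_k^\dagger=1/\pi_*$ wherever $\pi_k>0$. Assumption 1 and Theorem 1 then reduce to their counterparts in Kallus et al. (2020). For adaptive loggers, the optimal weight depends on the batch.

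### 3.2 Feasible Estimators

To implement (3), replace $B_k$ by a *forecast* $\hat B_k(\xi_{\le k},x)\ge0$, with $\hat B_K=0$, and call the resulting weights $\hat h$. Forecasts can be obtained by running (2) in a working model for the labels. Replace $q$ by an estimate $\hat q$ with values in $[0,1]$, fitted on a pilot sample that precedes the first batch. The rule may use the pilot too.

**Assumption 2 (Final Overlap).** There is a constant $C\ge1$ such that $\rho_K\pi_K\ge\pi^e/C$ for every value of the last label.

The earlier loggers need no overlap.

**Theorem 2.** *Under Assumption 2, $\Gamma(\hat h,\hat q)$ is unbiased in every instance, whatever the forecasts. If the label law is $\mu$ and $|\hat B_k-B_k|\le\eta B_k$ on $\mathcal X$ for all $k\geq1$ and some $\eta<1$, then*
$$\sqrt{n\operatorname{var}[\Gamma(\hat h,\hat q)]}\ \le\ \sqrt{\frac{V^\dagger}{1-\eta^2}}+2\sqrt{\frac{C}{1-\eta}\,\mathbb E\|\hat q-q\|^2_{L_2(\nu)}}.$$

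Forecast error enters the leading term only at second order, and it does not accumulate over batches. The variance $V^\dagger$ is reached whenever both errors tend to zero, at any rate.

### 3.3 The Class of All Unbiased Estimators

An estimator outside the class could be nonlinear, or could revise early weights after seeing later loggers. Our first main result shows that neither helps.

Call an estimator *$\mu$-unbiased* if it is unbiased in every instance whose label law is absolutely continuous with respect to $\mu$. This is weaker than being unbiased in every instance.

**Theorem 3.** *Fix $P$ and a label law $\mu$ satisfying Assumption 1. Let $\mathfrak R$ be the set of rules that have label law $\mu$ in the environment $P$. For all $K$ and all batch sizes,*
$$\min_{T\ \mu\text{-unbiased}}\ \max_{\mathfrak r\in\mathfrak R}\ \operatorname{var}_{P,\mathfrak r}[T]=\frac{V^\dagger}{n}.$$
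*More precisely, every $\mu$-unbiased estimator has variance at least $V^\dagger/n$ under the oblivious rule. The estimator $\Gamma(h^\dagger,q)$, with $q$ taken from $P$, is $\mu$-unbiased and has variance exactly $V^\dagger/n$ under every rule in $\mathfrak R$.*

Under Assumption 2, the optimal estimator is unbiased in every instance, so the minimum over that smaller class is the same.

The known bound $V(\mathbb E\pi_*)$ comes from perturbing the environment while keeping the rule fixed. The proof of Theorem 3 perturbs both. The change in the rule cancels the likelihood ratio of the earlier batches, which yields the additional constraints needed for a sharp bound.

### 3.4 The Class of All Estimators

We now drop unbiasedness. Let $n\to\infty$, with $\mathcal A$ finite and with $|\mathcal A|$ and $C$ fixed. Everything else may depend on $n$, including $\mathcal S$, $P$, $K$ and $\mu$.

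Put $\lambda_0=\pi^e/\pi_\dagger$ and $\lambda_k=\pi^eh_k^\dagger$, all equal to zero outside $\mathcal X$. Under Assumption 2, $(\lambda_k(x))_k$ is a martingale in $[0,C]$ by Lemma 1. Define
$$\Delta_k=\lambda_k-\lambda_{k-1},\qquad \Sigma_k(x,x')=\mu_k\{\Delta_k(x)\Delta_k(x')\},$$
$$\|\Sigma_k\|^2=\iint\Sigma_k(x,x')^2\,dx\,dx',\qquad \gamma_n=\sum_k\mathbb E\|\Sigma_k\|.$$

**Assumption 3 (Diffuse Adaptation).** The evaluation policy and all possible loggers are constant on the cells of a partition of $\mathcal S\times\mathcal A$ into $d_n=o(n)$ measurable sets. In addition, $\gamma_n\to0$.

The second condition says that revisions of the weights at two independent contexts are nearly uncorrelated. The revisions themselves may be large. Here are two examples with $D$ equally likely contexts, where $D\to\infty$ and $D=o(n)$.

* **Independent policy paths.** Let $K$ be fixed, let the labels be the policies, and let the paths $(\pi_k(\cdot\mid s))_{k\le K}$ be independent across $s$. Then $\lambda_k(s,a)$ depends only on the path at $s$. Hence $\Sigma_k$ vanishes for $s\ne s'$, and $\gamma_n\le KC^2|\mathcal A|/\sqrt D$.
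* **One learner per context.** Let $K=2$ with $\xi_1$ fixed, and let $\pi_2(\cdot\mid s)$ be any function of the first-batch observations at $s$. Given the first-batch contexts, $\lambda_2(s,a)$ and $\lambda_2(s',a')$ are independent for $s\neq s'$. Their conditional means are functions of the indicator sequences of $s$ and of $s'$, respectively. The maximal correlation between two sequences formed from iid pairs equals that of one pair (Witsenhausen, 1975), here $1/(D-1)$. So $|\Sigma_2|\le C^2/(D-1)$ for $s\ne s'$, and $\gamma_n=O(D^{-1/2})$.

Choose $\delta_n\to0$ with $n\delta_n^2/d_n\to\infty$. Let $\mathcal M_n$ consist of the instances $(P',\mathfrak r)$ whose label law is exactly $\mu$ and whose environment satisfies
$$\left|\frac{dp'_S}{dp_S}-1\right|\le\delta_n,\qquad\left|\frac{dp'_{R\mid S,A}}{dp_{R\mid S,A}}-1\right|\le\delta_n .$$

**Theorem 4.** *Under Assumptions 2 and 3,*
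$$\inf_T\ \sup_{(P',\mathfrak r)\in\mathcal M_n}\ n\,\mathbb E_{P',\mathfrak r}\big[\{T-J(P')\}^2\big]=V^\dagger+o(1),$$
*where the infimum is over all estimators. The estimator $\Gamma(h^\dagger,q)$ attains this value.*

The lower bound holds even though the statistician knows $\mu$ and observes every logging policy. The only unknown aspect of the design is how the labels depend on earlier data.

## 4 Efficient Estimation with an Unknown Label Law

One run contains only one label sequence, so $\mu$ cannot be learned in general. It can be learned when contexts provide replication.

Let $\mathcal S=\{1,\dots,D\}$ with $D\to\infty$. Fix $K$, the proportions $\rho_k$, a finite action set, and an evaluation policy $\pi^e(a)$. Let the labels be the policies. Suppose the paths $z(s)=(\pi_k(\cdot\mid s))_{k\le K}$ are iid from a fixed, unknown law $\mu^0$ with finite support. Let $\hat\mu^0$ be their empirical law. Define $\tilde h$ by running (2) and (3) at each context with $\hat\mu^0$ in place of $\mu^0$.

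**Theorem 5.** *In this setting, under Assumption 2,*
$$n\,\mathbb E\big[\{\Gamma(\tilde h,\hat q)-\Gamma(h^\dagger,\hat q)\}^2\big]\to0,$$
*uniformly over instances with this label law and over pilot estimates $\hat q$. In particular, if $\mathbb E\|\hat q-q\|^2_{L_2(\nu)}\to0$, then*
$$n\,\mathbb E\big[\{\Gamma(\tilde h,\hat q)-J\}^2\big]=V^\dagger+o(1).$$

This estimator uses no knowledge of $q$, $\mu^0$ or the rule. Its weights depend on later labels, so it need not be exactly unbiased.

## 5 Adaptive vs Stratified Sampling

We can now locate $V^\dagger$ within the gap (1).

**Theorem 6.** *Suppose Assumption 1 holds.*

*(a) We have*
$$V(\mathbb E\pi_*)\ \le\ \mathbb EV(\pi_*)\ \le\ V^\dagger\ \le\ \sum_k\rho_k\,\mathbb EV(\pi_k).$$

*(b) Let $x\in\mathcal X$. If $\xi_1$ is fixed and $\pi_1(x)>0$, then $1/\pi_\dagger(x)>\mathbb E[1/\pi_*(x)]$ unless $\pi_*(x)$ is almost surely constant.*

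*(c) Let $x\in\mathcal X$. If $0<c\le\pi_k(x)\le1$ for all $k$, then for every $t\in(0,1]$,*
$$\frac1{\pi_\dagger(x)}\le\frac1t+\frac{\mathbb P\{\pi_*(x)<t\}}{ct}.$$
*Hence, for fixed $c$, if $\pi_*(x)$ converges in probability to a constant, then $\pi_\dagger(x)$ converges to the same constant.*

Part (c) recovers the known answer for stable designs. Part (b) shows that, after a fixed first logger, any randomness in the mixture has a cost. This cost comes from not knowing the rule. If the rule were known to be oblivious, one could condition on the labels and use the weights $1/\pi_*$, obtaining variance $\mathbb EV(\pi_*)/n$.

The cost is not bounded by any constant factor.

**Corollary 1.** *For each $\kappa\in(0,1)$, there is a sequence of problems with two actions and two loggers such that $V(\mathbb E\pi_*)\le\mathbb EV(\pi_*)\le1$, while the minimax risk in Theorem 4 is at least $1/(4\kappa)-o(1)$.*

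Thus, when the rule is unknown, no estimator attains the bound given by either the expected or the realized mixture in general.

## 6 Conclusions and Future Directions

For adaptively chosen loggers, the nested harmonic mixture takes over the role that the ordinary mixture has under stratified sampling. It gives the exact minimax variance of unbiased OPE at every sample size. Under diffuse adaptation, it also gives the sharp local minimax risk among all estimators.

Theorems 3 and 4 take the worst case over rules with a given label law. They do not determine the best estimator for one known rule. We also leave open the minimax risk among biased estimators when Assumption 3 fails, as it can for an unstable bandit without contexts. Confidence intervals and the extension to reinforcement learning are further directions.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $m_k$ | $\rho_k\pi_k(x)$ |
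| $\varepsilon$, $\varepsilon_{ki}$ | $r-q(x)$ and $R_{ki}-q(X_{ki})$, with $q$ taken from $P$ |
| $\bar v$ | $v-J$ |
| $\mathcal F_k$ | everything observed before $\mathcal D_k$, including $\xi_k$ and any pilot |
| $\mathrm{TV}$ | total variation distance, with values in $[0,1]$ |

## Appendix B: Proofs

We begin with the scalar control problem.

**Lemma 1.** *Fix $x$ and $b\ge0$, and run (2) and (3) from $B_K=b$. Let the labels have law $\mu$.*

*(a) If $b=0$, any weights $h_k(\xi_{\le k})$ with $\sum_km_kh_k=1$ almost surely satisfy $\mathbb E\sum_km_kh_k^2\ge1/B_0$.*

*(b) If $B_0>0$, then $\mathbb E\sum_km_k(h^\dagger_k)^2\le1/B_0$. If also $b=0$, then equality holds and $\sum_km_kh_k^\dagger=1$ almost surely.*

*(c) Suppose $N_K\ge c>0$ for all labels, and put $h_0^\dagger=1/B_0$. Then all $N_k\ge c$, all $h_k^\dagger\in[0,1/c]$, and $\mu_kh_k^\dagger=h_{k-1}^\dagger$.*

*Proof.* Use the convention $0/0=0$. For any weights, put $u_k=1-\sum_{l<k}m_lh_l$. This depends only on $\xi_{<k}$, so
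$$\mathbb E[u_k^2/B_{k-1}]=\mathbb E[u_k^2/N_k].\tag{5}$$
Since $u_k=m_kh_k+u_{k+1}$, Cauchy–Schwarz gives
$$u_k^2/N_k\le m_kh_k^2+u_{k+1}^2/B_k.\tag{6}$$
In (a), $u_1=1$ and $u_{K+1}=0$. Applying (5) and (6) successively proves the claim.

For (b), take $h=h^\dagger$. Suppose inductively that $\mathbb E[u_k^2/N_k]\le1/B_0<\infty$, which holds for $k=1$. Then $u_k=0$ almost surely on $\{N_k=0\}$. Hence $u_k=N_kh_k^\dagger$ and $u_{k+1}=B_kh_k^\dagger$, so (6) is an equality. By (5) the induction continues, and it ends with
$$1/B_0=\mathbb E\sum_km_k(h_k^\dagger)^2+b\,\mathbb E(h_K^\dagger)^2,\qquad u_{K+1}=bh_K^\dagger.$$

For (c), backward induction gives $N_k\ge c$ and $B_{k-1}\ge c$. Also $0\le u_k\le1$. Finally, $h_k^\dagger=h_{k-1}^\dagger B_{k-1}/N_k$ and $\mu_k(B_{k-1}/N_k)=1$. ∎

### Proof of Theorem 1

Let $Y_{ki}$ be the summands of $\Gamma(h,g)$, and set
$$c_k(s)=\mathbb E[Y_{k1}\mid\mathcal F_k,S_{k1}=s]=\int\pi_kh_k\pi^e(q-g)\,da+g(s,\pi^e).$$
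By (4) and Fubini's theorem, almost surely $\sum_k\rho_kc_k=v$ at $p_S$-almost every $s$. Therefore
$$\Gamma(h,g)-J=\frac1n\sum_{k,i}\{Y_{ki}-\mathbb E[Y_{ki}\mid\mathcal F_k]\}.\tag{7}$$
This is a sum of martingale differences, which proves unbiasedness. It also gives the following, with infinite values allowed:
$$\begin{aligned}
n\operatorname{var}[\Gamma(h,g)]&=\sum_k\rho_k\,\mathbb E\operatorname{var}(Y_{k1}\mid\mathcal F_k)\\
&\ge\int\mathbb E\Big[\sum_km_kh_k^2\Big]\pi^e\sigma^2\,d\nu+\mathbb E\sum_k\rho_k\operatorname{var}_{p_S}[c_k].
\end{aligned}\tag{8}$$
The inequality is the law of total variance, with the contribution of the action given the context omitted.

By convexity, the last term is at least $\operatorname{var}_{p_S}[v]$. Lemma 1(a) now gives the lower bound $V^\dagger$.

If $g=q$, then (8) is an equality and $c_k=v$. By Lemma 1(b), the weights $h^\dagger$ satisfy (4) and attain the bound. They meet the integrability condition because $0\le m_kh_k^\dagger\le1$. ∎

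### Proof of Theorem 2

On $\mathcal X$ we have $m_K>0$ and $\hat B_K=0$, so $\hat u_{K+1}=0$ for every label sequence. Thus $\hat h$ is nonnegative and satisfies (4) identically. Since $\hat q$ is $\mathcal F_1$-measurable, (7) applies and proves unbiasedness.

Put $\alpha=1/(1-\eta^2)$ and write $\hat B_k=\beta B_k$ with $|\beta-1|\le\eta$. For $m,B\ge0$,
$$\alpha(m+\beta B)^2-(m+\alpha\beta^2B)(m+B)=(\alpha-1)m^2+mB\big[\alpha\{1-(1-\beta)^2\}-1\big]\ge0 .$$
Since $\hat u_k=(m_k+\beta B_k)\hat h_k$ and $\hat u_{k+1}=\beta B_k\hat h_k$, this yields
$$m_k\hat h_k^2+\alpha\hat u_{k+1}^2/B_k\le\alpha\hat u_k^2/N_k .$$
Take expectations and sum, using (5). We get $\mathbb E\sum_km_k\hat h_k^2\le\alpha/\pi_\dagger$. The equality case of (8) then gives $n\operatorname{var}[\Gamma(\hat h,q)]\le\alpha V^\dagger$.

Next, Lemma 1(c) gives $N_k\ge\pi^e/C$, so $\pi^e\hat h_k\le C/(1-\eta)$. Let $f=q-\hat q$. Subtracting the representations (7) for $\hat q$ and $q$ gives
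$$\begin{aligned}
n\,\mathbb E\{\Gamma(\hat h,\hat q)-\Gamma(\hat h,q)\}^2&\le2\,\mathbb E\int\Big(\sum_km_k\hat h_k^2\pi^e+1\Big)f^2\,d\nu\\
&\le\frac{4C}{1-\eta}\,\mathbb E\|f\|_{L_2(\nu)}^2,
\end{aligned}\tag{9}$$
where the last step uses (4). The triangle inequality in $L_2$ finishes the proof. ∎

### Proof of Theorem 3

The weights $h^\dagger$ satisfy (4) under any label law absolutely continuous with respect to $\mu$. By (7), $\Gamma(h^\dagger,q)$ is $\mu$-unbiased. Theorem 1 gives its variance under every rule in $\mathfrak R$.

For the lower bound, let $\mathbb E$ refer to $P$ and the oblivious rule. Let $T$ be $\mu$-unbiased. We may assume $\mathbb ET^2<\infty$.

**Perturbing the environment.** Let $f(x)$ be bounded and let $|t|\,\|f\|_\infty\le1/2$. Multiply the reward density by $1+tf(x)\varepsilon$. The resulting environment $P_t$ has value $J+t\int f\sigma^2d\nu$. Put
$$L_{\ge k}=\prod_{l\ge k}\prod_i\{1+tf(X_{li})\varepsilon_{li}\},$$
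and define $L_{<k}$ in the same way. Unbiasedness gives $\mathbb E[TL_{\ge1}]=J(P_t)$. Both sides are polynomials in $t$, and their linear coefficients give
$$\mathbb E\Big[T\sum_{l,i}f(X_{li})\varepsilon_{li}\Big]=\int f\sigma^2\,d\nu.\tag{10}$$
Multiplying the context density by $1+t\bar v$ instead gives
$$\mathbb E\Big[T\sum_{l,i}\bar v(S_{li})\Big]=\operatorname{var}_{p_S}[v].\tag{11}$$

**Perturbing the rule.** Fix $k$ and a bounded $\psi(\xi_{\le k})$. Change only the $k$th kernel of the oblivious rule, replacing it by
$$\Big\{1+c\,\frac{\psi-\mu_k\psi}{L_{<k}}\Big\}\,\mu_k(d\xi_k\mid\xi_{<k}).$$
The factor $L_{<k}$ depends only on earlier batches and is bounded away from zero. So this is a probability kernel for small $c>0$.

Run the new rule in $P_t$. Relative to the reference instance, the observations have density
$$L_{\ge1}+c\,(\psi-\mu_k\psi)L_{\ge k}.$$
In particular, the new label law is absolutely continuous with respect to $\mu$. The mean of $T$ is therefore still $J(P_t)$, which forces
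$$\mathbb E[T(\psi-\mu_k\psi)L_{\ge k}]=0$$
for all small $t$. The coefficient of $t$ gives
$$\mathbb E\Big[T\sum_{l\ge k}\sum_i(\Phi-\mu_k\Phi)(\xi_{\le k},X_{li})\,\varepsilon_{li}\Big]=0\tag{12}$$
for $\Phi(\xi_{\le k},x)=\psi(\xi_{\le k})f(x)$.

The bounded functions $\Phi$ satisfying (12) form a vector space that is closed under bounded pointwise limits. By the monotone class theorem, (12) holds for every bounded measurable $\Phi$.

**Combining the constraints.** For $b>0$, let $B^b$ and $h^b$ be given by (2) and (3) started from $B_K=b$, and put $h_0^b=1/B^b_0$. Define
$$\lambda^b_k=\pi^eh_k^b\,\mathbf 1\{\pi^e\le1/b\},\qquad U=\sum_{l,i}\{\lambda_l^b(X_{li})\varepsilon_{li}+\bar v(S_{li})\}.$$
By Lemma 1(c), the functions $\lambda_k^b$ are bounded and
$$\lambda_l^b=\lambda_0^b+\sum_{k=1}^l(\lambda_k^b-\mu_k\lambda_k^b).$$
Apply (10) with $f=\lambda_0^b$, apply (11), and apply (12) with $\Phi=\lambda_k^b$ for each $k$. Adding the results gives
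$$\mathbb E[TU]=V_b:=\int_{\{\pi^e\le1/b\}}\frac{\pi^e\sigma^2}{B_0^b}\,d\nu+\operatorname{var}_{p_S}[v].$$
Given the labels, the summands of $U$ are independent and centered. Hence $\mathbb EU=0$, and Lemma 1(b) gives $\mathbb EU^2\le nV_b$. Cauchy–Schwarz yields $\operatorname{var}[T]\ge V_b/n$.

As $b\downarrow0$, backward induction and monotone convergence show that $B_k^b\downarrow B_k$. Thus $V_b\uparrow V^\dagger$. ∎

### Proof of Theorem 4

**Upper bound.** Throughout $\mathcal M_n$, the optimal weights are the same $h^\dagger$. The mean reward differs from $q$ by at most $\delta_n$. Since $\pi^e/\pi_\dagger\le C$, the value of $V^\dagger$ changes by $O(\delta_n)$. Theorem 2 with $\eta=0$ therefore bounds the scaled risk of $\Gamma(h^\dagger,q)$ by $V^\dagger+o(1)$, uniformly.

**Setup for the lower bound.** We will construct an artificial experiment in which the reward distribution drifts between batches in the directions $\lambda_l$. We then show that instances in $\mathcal M_n$, which have no drift, can imitate it.

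Fix $M\ge1$. For $|\tau|\le M$ and a function $\theta$ that is constant on cells, let $P_{\tau,\theta}$ have the following densities relative to $P$:
$$1+\tau\bar v(s)/\sqrt n\quad\text{for the context},\qquad 1+\theta(x)\varepsilon\quad\text{for the reward}.$$
Take $n$ so large that $M/\sqrt n\le\delta_n$ and $\delta_n+2MC/\sqrt n\le1/2$. All the densities below are then at least $1/2$. Every $o(1)$ term is for fixed $M$ and is uniform in $\tau$, $\theta$ and the estimator.

**Step 1: each revision is nearly invisible in past data.** Fix $\tau$ and $\|\theta\|_\infty\le\delta_n$. Define a law $Q_k$ for $(\xi_{\le k},\mathcal D_{\le k})$ as follows. First draw the labels from $\mu$. Then draw the batches independently, using logger $\pi_l$ and environment
$$P_{\tau,\ \theta+\tau(\lambda_l-\lambda_k)/\sqrt n}$$
for batch $l\le k$. In particular, batch $k$ uses $P_{\tau,\theta}$. Let $Q_k^-$ be the marginal of $Q_k$ on $(\xi_{<k},\mathcal D_{<k})$. We claim that
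$$\mathrm{TV}(Q_k^-,Q_{k-1})\le c_M\,\mathbb E\|\Sigma_k\|,\tag{13}$$
where $c_M$ depends only on $M$ and $C$. For $k=1$ both laws are trivial.

We use the second-moment method for mixtures (Ingster and Suslina, 2003). Condition on $\xi_{<k}$, and put $\vartheta_l=\theta+\tau(\lambda_l-\lambda_{k-1})/\sqrt n$. The likelihood ratio of $Q_k^-$ to $Q_{k-1}$ is
$$\mu_k\prod_{l<k}\prod_i\Big\{1-\frac{\tau}{\sqrt n}\,\frac{\Delta_k(X_{li})\varepsilon_{li}}{1+\vartheta_l(X_{li})\varepsilon_{li}}\Big\}.$$
Let $\Delta,\Delta'$ be conditionally independent copies of $\Delta_k$. Squaring the ratio and integrating over the batches gives
$$1+\chi^2=\mathbb E_{\Delta,\Delta'}\prod_{l<k}\Big(1+\frac{\tau^2}n\int\omega_l\Delta\Delta'\,dx\Big)^{n_l},$$
where
$$\omega_l(x)=\Big(1+\frac{\tau\bar v(s)}{\sqrt n}\Big)\pi_l(x)\,\mathbb E_P\Big[\frac{\varepsilon^2}{1+\vartheta_l\varepsilon}\,\Big|\,x\Big].$$
Since $\sigma^2\le1/4$, we have $0\le\omega_l\le\pi_l$. Thus $\omega=\sum_{l<k}\rho_l\omega_l$ satisfies $0\le\omega\le1$ and $\int\omega\,dx\le1$.

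Each factor in the product is positive, because it is the mean of a product of two positive likelihood ratios. Hence
$$1+\chi^2\le\mathbb E_{\Delta,\Delta'}e^Y,\qquad Y=\tau^2\int\omega\Delta\Delta'\,dx .$$
Here $|Y|\le M^2C^2$. The martingale property gives $\mathbb E_{\Delta,\Delta'}Y=0$, and
$$\mathbb E_{\Delta,\Delta'}Y^2=\tau^4\iint\omega(x)\omega(x')\Sigma_k(x,x')^2\,dx\,dx'\le M^4\|\Sigma_k\|^2 .$$
Taylor's theorem gives $\chi^2\le\tfrac12e^{M^2C^2}M^4\|\Sigma_k\|^2$. Use $\mathrm{TV}\le\sqrt{\chi^2}$ and average over $\xi_{<k}$ to obtain (13).

**Step 2: a rule that imitates $Q_K$.** We construct a rule for the fixed environment $P_{\tau,\theta}$ by induction. Let $G_{k-1}$ be the law of the history through batch $k-1$, and assume its labels have the marginal prescribed by $\mu$.

The laws $G_{k-1}$ and $Q_k^-$ have the same label marginal. Conditionally on the labels, couple their batches $\mathcal D_{<k}$ and $\tilde{\mathcal D}_{<k}$ maximally. The two then differ with probability $\mathrm{TV}(G_{k-1},Q_k^-)$.

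Given the actual history, the rule first draws $\tilde{\mathcal D}_{<k}$ from this coupling. It then draws $\xi_k$ from $Q_k(\cdot\mid\xi_{<k},\tilde{\mathcal D}_{<k})$. This defines a Markov kernel of the actual history.

Batch $k$ is generated by $P_{\tau,\theta}$ and $\pi_k$, exactly as under $Q_k$. So $(\xi_{\le k},\tilde{\mathcal D}_{<k},\mathcal D_k)$ has law $Q_k$. The labels therefore keep their prescribed marginal, and
$$\mathrm{TV}(G_k,Q_k)\le\mathrm{TV}(G_{k-1},Q_k^-)\le\mathrm{TV}(G_{k-1},Q_{k-1})+c_M\,\mathbb E\|\Sigma_k\|.$$
The resulting instance belongs to $\mathcal M_n$, and $\mathrm{TV}(G_K,Q_K)\le c_M\gamma_n$.

Let $T$ be any estimator, and let $\mathcal R$ be its maximal scaled risk over $\mathcal M_n$. For the bounded Lipschitz loss $\ell(y)=\min(y^2,4M^2C^2)$, we obtain
$$\mathbb E_{Q_K}\,\ell\big(\sqrt n\{T-J(P_{\tau,\theta})\}\big)\le\mathcal R+o(1)\tag{14}$$
for every $|\tau|\le M$ and $\|\theta\|_\infty\le\delta_n$.

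**Step 3: absorbing the last weight into a prior.** The density $\varphi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$ has Fisher information $10$. Let $\Pi$ be the prior under which the $d_n$ cell values are independent with density $\varphi(\cdot/\delta_n)/\delta_n$. Relate two parameters by
$$\theta=\theta_0+\tau\lambda_K/\sqrt n .$$
Consider two joint laws of $(\theta_0,\xi,\mathcal D)$. In both, $\xi\sim\mu$, and batch $l$ uses logger $\pi_l$ and environment $P_{\tau,\,\theta_0+\tau\lambda_l/\sqrt n}$.

* In the first law, $\theta\sim\Pi$ independently of $\xi$. Given $\theta$, the observations have law $Q_K$.
* In the second law, denoted $F_\tau$, $\theta_0\sim\Pi$ independently of $\xi$.

Given $\xi$, the two distributions of $\theta_0$ differ by a translation of at most $MC/\sqrt n$ in each coordinate. For one coordinate with density $p$, Cauchy–Schwarz gives
$$\int\big\{\sqrt{p(t-y)}-\sqrt{p(t)}\big\}^2dt\le y^2\int\{(\sqrt p)'\}^2=\frac{10y^2}{4\delta_n^2}.$$
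Squared Hellinger distance is subadditive over products. So the two joint laws are within total variation distance
$$2MC\sqrt{d_n/(n\delta_n^2)}=o(1).$$
Integrating (14) over $\Pi$ therefore gives
$$\mathbb E_{F_\tau}\,\ell\big(\sqrt n\{T-J(P_{\tau,\theta})\}\big)\le\mathcal R+o(1).\tag{15}$$

**Step 4: reduction to estimating $\tau$.** We have the exact formula
$$J(P_{\tau,\theta})=\int(q+\theta\sigma^2)(1+\tau\bar v/\sqrt n)\,d\nu .$$
With $J_0=J+\int\theta_0\sigma^2d\nu$, it follows that
$$\sqrt n\{J(P_{\tau,\theta})-J_0\}=\tau\Big(\int\lambda_K\sigma^2\,d\nu+\operatorname{var}_{p_S}[v]\Big)+o(1).$$
The expression in parentheses has mean $V^\dagger$. By orthogonality of martingale increments and Cauchy–Schwarz, its variance is
$$\sum_k\mathbb E\iint\Sigma_k(x,x')\,\sigma^2(x)\sigma^2(x')\,d\nu(x)\,d\nu(x')\le\gamma_n\int(\pi^e\sigma^2)^2dx\le\gamma_n .$$

Let $Z$ be $\sqrt n(T-J_0)$ clipped to $[-MC,MC]$. This is a function of $(\theta_0,\xi,\mathcal D)$ that does not involve $\tau$. Since $V^\dagger\le(C+1)/4\le C$, the point $\tau V^\dagger$ lies in the clipping interval. Thus
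$$(Z-\tau V^\dagger)^2\le\ell\big(\sqrt n(T-J_0)-\tau V^\dagger\big).$$
Because $\ell$ is Lipschitz, (15) implies
$$\mathbb E_{F_\tau}(Z-\tau V^\dagger)^2\le\mathcal R+o(1).\tag{16}$$

**Step 5: the information bound.** Under $F_\tau$, the law of $(\theta_0,\xi)$ does not depend on $\tau$. The density $dF_\tau/dF_0$ is a positive polynomial in $\tau$, with score
$$\frac1{\sqrt n}\sum_{l,i}\left\{\frac{\bar v(S_{li})}{1+\tau\bar v(S_{li})/\sqrt n}+\frac{\lambda_l(X_{li})\varepsilon_{li}}{1+(\theta_0+\tau\lambda_l/\sqrt n)(X_{li})\,\varepsilon_{li}}\right\}.$$
The terms are centered and orthogonal, and all denominators are uniformly $1+o(1)$. By Lemma 1(b), the Fisher information is
$$I(\tau)=\operatorname{var}_{p_S}[v]+\int\mathbb E\Big[\sum_lm_l\lambda_l^2\Big]\sigma^2\,dx+o(1)=V^\dagger+o(1).$$

We use the van Trees inequality (Gill and Levit, 1995). It applies to a family with positive, continuously differentiable densities and centered scores, and to an absolutely continuous prior density on an interval that vanishes at the endpoints. If the prior has Fisher information $I_0$, the Bayes squared error for estimating $c\tau$ is at least $c^2/(\sup_\tau I(\tau)+I_0)$.

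Take $c=V^\dagger$ and the prior $\varphi(\cdot/M)/M$, for which $I_0=10/M^2$. With (16), this gives
$$\mathcal R+o(1)\ge\frac{(V^\dagger)^2}{V^\dagger+10/M^2+o(1)}\ge V^\dagger-\frac{10}{M^2}-o(1).$$
Let $n\to\infty$ and then $M\to\infty$. ∎

### Proof of Theorem 5

By independence of the paths, we can write
$$\pi^e(a)h_k^\dagger(s,a)=H_k(z_{\le k}(s),a).$$
Let $\hat H_k$ be the corresponding table computed from $\hat\mu^0$, set to zero on unobserved prefixes. Only the finitely many prefixes with positive $\mu^0$-probability matter.

Both tables take values in $[0,C]$. The recursions are continuous at $\mu^0$ among laws carried by its support, and $\hat\mu^0\to\mu^0$ in probability. Hence each entry of $\hat H-H$ tends to zero in $L_4$. This convergence depends only on the label law.

For each $k$, prefix $z$ and action $a$, define
$$W_{kza}=\frac1n\sum_i\mathbf 1\{z_{\le k}(S_{ki})=z,\ A_{ki}=a\}\{R_{ki}-\hat q(X_{ki})\}.$$
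Then
$$\Gamma(\tilde h,\hat q)-\Gamma(h^\dagger,\hat q)=\sum_{k,z,a}(\hat H_k-H_k)(z,a)\,W_{kza}.$$
Both sets of weights satisfy the identity in (4) along the realized labels. Therefore
$$\sum_{k,z,a}(\hat H_k-H_k)(z,a)\,\mathbb E[W_{kza}\mid\mathcal F_k]=\int\sum_km_k(\tilde h_k-h_k^\dagger)(q-\hat q)\,d\nu=0 .$$
So we may replace each $W_{kza}$ by its conditionally centered version. That version is $n^{-1}$ times a sum of at most $n$ bounded, centered, conditionally independent variables. Its fourth moment is $O(n^{-2})$, uniformly.

Cauchy–Schwarz, applied to each of the finitely many terms, proves the first claim. The second follows from Theorem 1 and (9). ∎

### Proof of Theorem 6

Fix $x\in\mathcal X$. Since $h^\dagger$ satisfies (4), we have $\pi_*>0$ almost surely. Expanding the square and using Lemma 1(b) gives
$$\frac1{\pi_\dagger}=\mathbb E\frac1{\pi_*}+\mathbb E\sum_km_k\Big(h_k^\dagger-\frac1{\pi_*}\Big)^2.\tag{17}$$
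This identity and Jensen's inequality give the first two inequalities in (a). For the third, apply Lemma 1(a) to $h_k=1/\pi_k$ at each $x$ where $\sum_k\rho_k\mathbb E[1/\pi_k]$ is finite.

In (b), $m_1$ is positive and $h_1^\dagger$ is nonrandom. The last term of (17) can vanish only if $1/\pi_*=h_1^\dagger$ almost surely.

For (c), define for $k=0,\dots,K$
$$u_{k+1}=\min\Big\{\Big(1-\frac1t\sum_{l\le k}m_l\Big)_+,\ \frac1t\sum_{l>k}\rho_l\Big\},$$
and put $h_k=(u_k-u_{k+1})/m_k$. Since $u_1=1$ and $u_{K+1}=0$, these weights satisfy $\sum_km_kh_k=1$.

Both arguments of the minimum are nonincreasing and fall by at most $\rho_k/t$ at step $k$. Hence $0\le h_k\le1/(ct)$. On the event $\{\pi_*\ge t\}$, the first argument is always the minimum, so $h_k\le1/t$. Since $\sum_km_kh_k^2\le\max_kh_k$, Lemma 1(a) gives the stated inequality.

For the convergence claim, apply this inequality with each $t$ below the limit of $\pi_*(x)$. The matching upper bound is $\pi_\dagger\le\mathbb E\pi_*$, which follows from (17) and Jensen's inequality. ∎

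### Proof of Corollary 1

Take even $n$, $n_1=n_2$, and $\lfloor\sqrt n\rfloor$ equally likely contexts. Let all rewards be Bernoulli$(1/2)$, and let $\pi^e$ always choose action 1. Set $\pi_1(1\mid s)=\kappa$. Independently across contexts, let $\pi_2(1\mid s)$ equal $\kappa^2$ with probability $\kappa$ and equal $1$ otherwise.

Assumption 2 holds with $C=2/\kappa^2$. Assumption 3 holds by the first example in Section 3.4, and we may take $\delta_n=n^{-1/8}$.

At action 1 we have $\mathbb E[1/\pi_2]\ge1/\kappa$, so $\pi_\dagger\le\kappa$. On the other hand,
$$\mathbb E[1/\pi_*]\le\kappa\cdot\frac2\kappa+2=4 .$$
Since $\sigma^2=1/4$ and $v$ is constant, $\mathbb EV(\pi_*)\le1$ and $V^\dagger\ge1/(4\kappa)$. Theorems 4 and 6(a) complete the proof. ∎
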